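# The Price of Sparsity in Verifying Binary Neural Networks by Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness of a Binary Neural Network (BNN) can be certified by Semidefinite Programming (SDP) relaxations. At the first relaxation order, the variables can be split into small overlapping subsets without changing the bound. We ask whether some choice of subsets retains the strength of the dense relaxation at higher orders, and show that in general none does. We construct BNNs with two hidden layers, $n$ variables and natural subsets of size $n^{1/2+o(1)}$ whose dense third-order relaxation is exact. Every correlatively sparse relaxation with subsets of size at most $(1-\varepsilon)n$ needs size $2^{\Omega(n^{1/4})}$ to certify them, whatever valid constraints are added inside the subsets. Under the running intersection property, a separation of $2^{\Omega(\sqrt n)}$ occurs already at order two. Finally, for every first layer, we determine to within one the worst-case order at which the layerwise sparse hierarchy becomes exact.

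## 1 Introduction

BNNs have sign activations and weights in $\{-1,0,1\}$, which makes them cheap to store and evaluate. Their predictions can still change under small input perturbations. Verifying robustness means proving that a classification margin stays positive on a region of inputs.

Yang et al. (2025) wrote this task as a polynomial optimization problem and bounded it by a first-order SDP relaxation. Two ideas make their method practical. First, they split the variables into subsets that follow the layers. By chordal matrix completion this loses nothing, that is, $\tau^1_{\rm cs}=\tau^1$. Second, they strengthen the bound with redundant constraints, called tautologies. They note that their subsets are tied to the first order.

When the first-order bound is inconclusive, one would like to raise the order and keep some sparse structure. This leads to our question:

> If a dense relaxation of low order certifies a BNN, does a sparse relaxation of moderate order also certify it, for well-chosen subsets and tautologies?

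### 1.1 Contribution

- **At order three, no choice of subsets works** (Theorem 3.1). We give a network whose dense third-order relaxation proves that at most one last-layer neuron is active. If each subset contains at most a fraction $\theta$ of that layer, then order $d$ cannot prove a bound below $(\theta+8d^2/T)^{-1}$. Here $T$ is the width of the first layer, up to a logarithm. Both terms are necessary.
- **At order two, no chordal choice works** (Theorem 3.4). Unless one subset contains an eighth of all variables, a sparse certificate needs degree $\Omega(\sqrt n)$ and $2^{\Omega(\sqrt n)}$ monomials. Hence term sparsity does not help either.
- **The layerwise hierarchy is exact at a logarithmic order** (Theorems 4.1 and 4.2). We extend the subsets of Yang et al. to all orders. If the first layer takes $N$ sign patterns, order $\lfloor\log_2N\rfloor+2$ is exact at every depth. For every first layer with $N\ge2$, order $\lfloor\log_2N\rfloor$ can be almost useless.

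### 1.2 Related works

**Sparse hierarchies:** Correlative sparsity goes back to Waki et al. (2006) and Lasserre (2006). Korda et al. (2025) prove convergence rates that favor it when the subsets are small. A dense relaxation can be exact while the sparse one is not (Nie & Demmel, 2008). Nie et al. (2024) characterize sparse exactness by decompositions into local nonnegative polynomials, and Definition 2.1 is a relaxed form of their decomposition.

These results concern a given family of subsets. The lower bounds of Faenza et al. (2022) apply to all SDP formulations, so they do not separate sparse from dense. We know of no earlier separation that holds for every choice of subsets and local cuts on a problem of small treewidth.

**Network verification:** Azuma et al. (2026) prove second-order exactness for a class of one-layer ReLU problems that split into independent blocks. Mao et al. (2024) show that layerwise convex-hull relaxations of ReLU networks are incomplete. Those relaxations pass linear inequalities between layers, whereas ours share moments of high degree. Kim & Luedtke (2025) study valid inequalities for BNNs.

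**Proof techniques:** Section 3 uses the polynomial method (Minsky & Papert, 1969; Nisan & Szegedy, 1994) and the classical SDP proof of clique inequalities (Lovász & Schrijver, 1991). Its monomial count uses the selector argument of Krause & Pudlák (1997), applied to symmetric functions as in Chattopadhyay & Mande (2017). Section 4 uses flat extensions (Curto & Fialkow, 1996), interpolation on small subsets of the cube (Smolensky, 1997), and the knapsack obstruction of Kurpisz et al. (2017).

### 1.3 Notations and preliminaries

Write $[k]=\{1,\dots,k\}$. For a sign variable $y$, put $\hat y=(1+y)/2$. For odd $T$, let $\operatorname{MAJ}_T(\beta)=\operatorname{sign}(\beta_1+\dots+\beta_T)$ on $\{\pm1\}^T$. We use four known results.

- **(F1)** If $q$ has degree at most $D$, its average over the points of $\{0,1\}^T$ with $s$ ones is a polynomial in $s$ of degree at most $D$ (Minsky & Papert, 1969).
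- **(F2)** Let $U$ be a univariate polynomial with $0\le U(s)\le C$ for $s=0,\dots,T$. If $|U'|\ge\gamma>0$ somewhere on $[0,T]$, then $(\deg U)^2\ge\gamma T/(\gamma+C)$. This is due to Ehlich–Zeller and Rivlin–Cheney; see Nisan & Szegedy (1994).
- **(F3)** There is $c_0>0$ such that every polynomial within $2/3$ of $\operatorname{MAJ}_T$ on $\{\pm1\}^T$ has degree at least $c_0T$ (Paturi, 1992).
- **(F4)** For even $w$, the line graph of $K_w$ has treewidth $w^2/4+w/2-2$ (Harvey & Wood, 2015).

## 2 Main ingredients

### 2.1 Binary Neural Networks

A BNN with $L\ge2$ hidden layers has input $x_0\in\mathbb R^{n_0}$ and hidden vectors $x_i\in\{\pm1\}^{n_i}$, where
$$x_{i,j}=\operatorname{sign}(a_{i,j}),\qquad a_{i,j}=\langle W^{[i]}_{(j,:)},x_{i-1}\rangle+b^{[i]}_j .$$
The weights lie in $\{-1,0,1\}$, and $|b^{[i]}_j|<\|W^{[i]}_{(j,:)}\|_1$. Put $n=n_0+\dots+n_L$.

For $i\ge2$ we assume that $a_{i,j}$ never vanishes on sign vectors. The weighted sums are integers, so a small bias shift achieves this without changing the function computed.

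### 2.2 Problem formulation

The input region $B\subseteq[-1,1]^{n_0}$ is a box, a Euclidean ball, or a nonempty intersection of the two. It is described by the usual separable concave quadratics $g_B\ge0$. Following Yang et al., let $\tau=\min_Sf$, where
$$S=\{x:\ x_{i,j}^2=1,\ \ g_{i,j}:=x_{i,j}a_{i,j}\ge0\ \ (i\in[L],\,j\in[n_i]),\ \ g_B(x_0)\ge0\}.$$
The objective $f$ is affine in $x_L$. All objectives constructed below are margins of two-class BNNs, up to a factor of two and an additive constant. We write $g_y$ for the constraint of a neuron $y$.

The *tightened encoding* of Yang et al. replaces $g_{i,j}$ by the pair $(x_{i,j}\pm1)a_{i,j}$, whose average is $g_{i,j}$. It also adds tautologies valid on $[-1,1]^n$. We prove exactness for the standard encoding and failure for both, so every result applies to both.

### 2.3 Sparse Polynomial Optimization

We compute in the ring $\mathcal R$ of real polynomials modulo $x_{i,j}^2=1$ for $i\ge1$. Each element has a unique representative that is multilinear in the hidden variables. Degrees, variables and monomials refer to this representative. Let $\mathcal R[I]_d$ be the space of elements of degree at most $d$ in a set $I$ of variables.

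The dense bound $\tau^d$ is the supremum of $\lambda$ such that $f-\lambda$ is a sum of terms $q^2$ with $\deg q\le d$ and terms $q^2g$ with $\deg q\le d-1$. Here $g$ ranges over the inequality constraints.

A sparse relaxation fixes a family $\mathcal F=(I_k)_k$ of subsets of variables and requires each term to use a single subset. The family *covers the constraints* if the variables of each constraint lie in one subset. It has the *running intersection property* (RIP) if, in some ordering, the intersection of each subset with the union of its predecessors lies in one predecessor. In that case the subsets are the bags of a tree decomposition.

The lower bounds of Section 3 hold for a much larger class of certificates.

**Definition 2.1.** A *local certificate* of $f\ge\lambda$ on $\mathcal F$ is an identity $f-\lambda=\sum_kP_k$ in $\mathcal R$, where each $P_k$ uses only the variables in $I_k$ and is nonnegative on $S$. Its degree is $\max_k\deg P_k$. Let $\bar\tau^d_{\mathcal F}$ be the supremum of $\lambda$ over local certificates of degree at most $2d$.

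Every sparse bound of order $d$ on $\mathcal F$ is at most $\bar\tau^d_{\mathcal F}$. This remains true after adding any valid equations or inequalities, each supported in one subset.

The subsets of Yang et al. are
$$\{x_{0,k}\}\cup x_1\ \ (k\in[n_0]),\qquad x_{i-1}\cup x_i\ \ (2\le i\le L-1),\qquad x_{L-1}\cup\{x_{L,j}\}\ \ (j\in[n_L]).\tag{1}$$
Merging the first $n_0$ of them into $x_0\cup x_1$ gives an RIP family $\mathcal F_0$ that covers the constraints.

## 3 Comparison of sparse and dense bounds

In this section $B=[-1,1]^{n_0}$, described by $1-x_{0,k}^2\ge0$.

### 3.1 Arbitrary subsets

The first network counts the votes in an election. Fix $m,T\ge2$. There are $T$ voters, and the candidates are the $m$-element subsets $v$ of $[2m]$. Voter $t$ has inputs $\xi_{t,0},\dots,\xi_{t,2m}$ and first-layer neurons
$$y_{t,i}=\operatorname{sign}(\xi_{t,0}+\xi_{t,i}-\tfrac32)\quad(i\in[2m]),\qquad u_{t,j}=\operatorname{sign}(\xi_{t,0}+\tfrac jm)\quad(j\in[m-1]).$$
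The $y_{t,i}$ are the marks on the ballot. On $S$, any mark forces all the $u_{t,j}$ to be active. The second layer has one neuron per candidate:
$$z_v=\operatorname{sign}(2s_v-1),\qquad s_v=\sum_{t=1}^T\Big(\sum_{i\in v}\hat y_{t,i}-\sum_{i\notin v}\hat y_{t,i}-\sum_{j=1}^{m-1}\hat u_{t,j}\Big).\tag{2}$$
All weights of $z_v$ are $\pm1$, and its bias is $-(m-1)T-1$. The widths are
$$n_0=(2m+1)T,\qquad n_1=(3m-1)T,\qquad n_2=\tbinom{2m}{m}.$$
Let $f=-\sum_v\hat z_v$.

**Theorem 3.1.** *This network satisfies $\tau^3=\tau=-1$. Let $\mathcal F$ be any family whose subsets each contain at most $\theta n_2$ second-layer neurons. Then, for every $d\ge1$,*
$$\bar\tau^d_{\mathcal F}\le-\Big(\theta+\frac{8d^2}{T}\Big)^{-1}.\tag{3}$$
*Moreover, $\bar\tau^d_{\mathcal F}<\tau$ whenever $\theta<1$ and $2d<T$.*

*Sketch of proof.* Order three proves that no two candidates both win. One square involving all candidates then proves that at most one wins. Conversely, evaluate a local certificate at the election where nobody votes. For some candidate $v$, the terms that omit $z_v$ carry a fraction $1-\theta$ of the total. These terms must detect the first vote for $v$, which requires high degree. See Appendix A.2. ∎

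In particular, omitting just one second-layer neuron from each subset delays exactness from order $3$ to order at least $T/2$.

**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$, take $T=2^m$, and let $m\to\infty$. The subsets of $\mathcal F_0$ have size $n^{1/2+o(1)}$. The dense relaxation certifies that the margin $1+\varepsilon/4+f$ is positive using matrices with $O(n^3)$ rows. If a sparse relaxation certifies this, and its subsets cover the constraints and have size at most $(1-\varepsilon)n$, then it has order $\Omega(n^{1/4})$ and a moment matrix with $2^{\Omega(n^{1/4})}$ rows.*

*Proof.* We have $n_0+n_1=5m2^m$, $n_2=(1-o(1))n$ and $T\ge\sqrt{n_2}$. For large $m$ we may take $\theta=1-\varepsilon/2$, and (3) gives $d\ge\sqrt{\varepsilon T/32}$. Some subset contains a second-layer constraint, and hence all of $x_1$. Its moment matrix has at least $2^{\min(d,n_1)}$ rows. ∎

The next result, also proved in Appendix A.2, shows that the first term of (3) is sharp and that the second is sharp up to a factor $O(\log^2n_2)$.

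**Proposition 3.3.** *If the candidates are split into $r$ groups and each group forms a subset with $x_0\cup x_1$, then $\bar\tau^1_{\mathcal F}\ge-r$. Also, $\bar\tau^{mr}_{\mathcal F_0}\ge-2(1+T/r^2)$ for every integer $r\ge1$.*

### 3.2 Subsets with the running intersection property

Under RIP, the separation starts at order two.

**Theorem 3.4.** *There is $c>0$ such that, for infinitely many $w$, some BNN with three hidden layers and $n=2w^2+w$ variables has a margin $f$ with the following properties.*

1. *An RIP family with subsets of size at most $2w$ covers the constraints.*
2. *$\tau^2=\tau=1$.*
3. *Let $\mathcal F$ be any RIP family that covers the constraints and has subsets of size at most $n/8$. Every local certificate on $\mathcal F$ with $\lambda\ge-1/3$ has degree at least $cw$ and contains at least $2^{cw}$ distinct monomials.*

*Sketch of proof.* The last layer consists of pairs of neurons that compute the same function. The dense relaxation compares the two members directly. If no subset contains both, a certificate must approximate majority. The pairs are wired so that keeping every pair together creates a minor of large treewidth. See Appendix A.3. ∎

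**Illustration for $L=2$:** For the family $\mathcal F_0$, one pair is enough. Let $x_1=\operatorname{sign}(x_0)\in\{\pm1\}^T$ with $T$ odd, and set
$$z=\operatorname{sign}\Big(\sum_tx_{1,t}+\tfrac12\Big),\qquad z'=\operatorname{sign}\Big(\sum_tx_{1,t}-\tfrac12\Big),\qquad f=1+z-z'.$$
The identity $(z-z')^2(g_z+g_{z'})=2(z-z')$ gives $\tau^2=\tau=1$. The degree argument of Appendix A.3 gives $\bar\tau^d_{\mathcal F_0}\le-1/3$ whenever $2d<c_0T$.

## 4 Exactness of the layerwise sparse hierarchy

A first-layer constraint need not fit in any subset of (1). Its product with a polynomial in $x_1$, however, is a sum of monomials that each fit. This extends the relaxation of Yang et al. to all orders while keeping the block sizes independent of $n_0$.

Let $\tau^d_{\rm cs}$ be the supremum of $\lambda$ such that $f-\lambda$ is a sum of terms of three types:

- $q^2$, where $q\in\mathcal R[I]_d$ for a subset $I$ of (1), and $q$ has degree at most one in the input variables;
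- $q^2g_{1,j}$ or $q^2g_B$, where $q\in\mathcal R[x_1]_{d-1}$;
- $q^2g_{i,j}$ for $i\ge2$, where $q\in\mathcal R[I]_{d-1}$ and $I$ is the subset containing $x_{i-1}$ and $x_{i,j}$.

For $d=1$ this is their sparse relaxation. In general $\tau^d_{\rm cs}\le\bar\tau^d_{\mathcal F_0}$.

Let $S_i$ be the projection of $S$ onto layer $i$. Put $N=|S_1|$ and $\nu=\lfloor\log_2N\rfloor$, so that $\nu\le n_1$.

**Theorem 4.1.** *For every BNN, $\tau^{\nu+2}_{\rm cs}=\tau$.*

**Theorem 4.2.** *Fix $B$, any first layer with $N\ge2$, and $\eta\in(0,1)$. One can add three hidden layers, of size polynomial in $N/\eta$, and choose $f$ such that*
$$\tau=1,\qquad\min_{\{\pm1\}^{n_4}}f=-1,\qquad\tau^\nu_{\rm cs}\le-1+\eta .$$
*The last inequality also holds for the tightened encoding and the larger subsets $x_{i-1}\cup x_i$, $i\in[4]$.*

*Sketch of proofs.* Each layer takes at most $N$ patterns, so every function of a layer has degree at most $\nu$ on those patterns. The relaxation can therefore condition on one layer and evaluate the next. Conversely, two extra layers can relabel the patterns as a full cube of dimension $\nu$. On that cube, no polynomial of degree below $\nu$ isolates a point. See Appendix A.4. ∎

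Thus, for each first layer with $N\ge2$, the least order that is exact for all subsequent layers and objectives is $\nu+1$ or $\nu+2$.

## 5 Conclusion and Future Works

The equality $\tau^1_{\rm cs}=\tau^1$ has no analogue at higher orders. A sparse relaxation may have to be superpolynomially larger than the dense one to certify the same network. Choosing better subsets or adding local tautologies does not prevent this.

These are worst-case results, and we make no claim about trained networks. We leave open whether Theorem 3.4 has an analogue at order two without RIP.

Definition 2.1 excludes auxiliary variables and global terms, and these may offer a remedy. The dense proof for Theorem 3.1 uses only terms with at most two second-layer neurons, together with one global square of an affine form. This supports combining sparse blocks with a dense first-order moment matrix, as in Chen et al. (2020).

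## References

- G. Azuma, S. Kim, M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013, 2026.
- A. Chattopadhyay, N. Mande. A lifting theorem with applications to symmetric functions. *FSTTCS*, 2017.
- T. Chen, J.-B. Lasserre, V. Magron, E. Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. *NeurIPS*, 2020.
- R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.*, 1996.
- Y. Faenza, G. Muñoz, S. Pokutta. New limits of treewidth-based tractability in optimization. *Math. Program.*, 2022.
- D. Harvey, D. Wood. Treewidth of the line graph of a complete graph. *J. Graph Theory*, 2015. See arXiv:1210.8205, Theorem 1.
- W. Kim, J. Luedtke. On integer programming for the binarized neural network verification problem. arXiv:2510.01525, 2025.
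- M. Korda, V. Magron, R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. *Math. Program.*, 2025.
- M. Krause, P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoret. Comput. Sci.*, 1997.
- A. Kurpisz, S. Leppänen, M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Math. Oper. Res.*, 2017.
- J.-B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.*, 2006.
- L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1991.
- Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816, 2024.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- J. Nie, J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. *SIAM J. Optim.*, 2008.
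- J. Nie, Z. Qu, X. Tang, L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882, 2024.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity*, 1997.
- H. Waki, S. Kim, M. Kojima, M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. *SIAM J. Optim.*, 2006.
- J. Yang, S. Ðurašinović, J.-B. Lasserre, V. Magron, J. Zhao. Verifying properties of binary neural networks using sparse polynomial optimization. *ICLR*, 2025. arXiv:2405.17049.

## A Theoretical Discussion

### A.1 The moment side

Let $\mathcal C$ be the cone of certificates that defines $\tau^d$ or $\tau^d_{\rm cs}$. A *block* is one of the spaces of polynomials $q$ allowed in the terms $q^2$. The dense cone has one block, and the sparse cone has one per subset. In both cases, $\operatorname{span}\mathcal C$ is spanned by products of two monomials from a common block.

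Let $\Lambda$ be a linear functional on this span that is nonnegative on $\mathcal C$. Call an element $q$ of a block *null* if $\Lambda(q^2)=0$. We use three facts repeatedly; the first two follow from Cauchy–Schwarz.

- If $q$ is null, then $\Lambda(qq')=0$ for every $q'$ in the same block.
- The null elements of a block form a subspace.
- Multiplying $q$ by a hidden variable does not change $\Lambda(q^2)$.

Call $\Lambda$ *feasible* if, in addition, $\Lambda(1)=1$.

**Lemma A.1.** *If $\Lambda(f)\ge\lambda_0$ for every feasible $\Lambda$, then the relaxation has value at least $\lambda_0$.*

*Proof.* Suppose $f-\lambda\notin\mathcal C$. Separation in finite dimension gives a nonzero $\Lambda$, nonnegative on $\mathcal C$, with $\Lambda(f-\lambda)\le0$.

The sum of the constraints $g_B$ is separable and strictly concave. So, for large $R$, each $R-x_{0,k}^2$ is a positive multiple of that sum plus squares of univariate affine forms. Hence $\Lambda((Mx_{0,k})^2)\le R\,\Lambda(M^2)$ whenever $Mx_{0,k}$ is a monomial of a block.

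If $\Lambda(1)=0$, induction on the degree shows that all monomials of all blocks are null, so $\Lambda=0$. We may therefore normalize $\Lambda(1)=1$, and then $\lambda\ge\Lambda(f)\ge\lambda_0$. ∎

### A.2 The voting network

**Proof of Theorem 3.1.**

*(i) A mark forces participation.* Let $\Lambda$ be feasible for the dense relaxation of order three. Fix $y=y_{t,i}$ and $u=u_{t,j}$, and put $\chi=\hat y(1-\hat u)$. Then $\chi^2=\chi$, $\chi y=\chi$ and $\chi u=-\chi$. Therefore
$$\chi^2\Big(g_y+g_u+\tfrac12(1-\xi_{t,i})^2+\tfrac12(1-\xi_{t,i}^2)\Big)=-\Big(\tfrac12+\tfrac jm\Big)\chi^2 .$$
The left side lies in $\mathcal C$, so $\chi$ is null.

*(ii) At most one candidate wins.* Fix $v\ne v'$ and put $\zeta=\hat z_v\hat z_{v'}$. Since $\zeta^2(g_{z_v}+g_{z_{v'}})=2\zeta(s_v+s_{v'}-1)$, we have
$$\Lambda(\zeta)\le\Lambda\big(\zeta(s_v+s_{v'})\big).\tag{4}$$
By (2),
$$-(s_v+s_{v'})=2\sum_t\Big(\sum_{j=1}^{m-1}\hat u_{t,j}-\sum_{i\in v\cap v'}\hat y_{t,i}+\sum_{i\notin v\cup v'}\hat y_{t,i}\Big).$$
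As $|v\cap v'|\le m-1$, each $i\in v\cap v'$ can be paired with its own $j$. The right side is then a sum of terms $\hat y$, $\hat u$ and $\hat u-\hat y$, with $u$ and $y$ belonging to the same voter. Now
$$\zeta\hat y=(\zeta\hat y)^2,\qquad\zeta\hat u=(\zeta\hat u)^2,\qquad\zeta(\hat u-\hat y)=\big(\zeta(\hat u-\hat y)\big)^2-2\zeta\chi .$$
The squared polynomials have degree three, and $\Lambda(\zeta\chi)=0$ by (i). So (4) gives $\Lambda(\zeta)\le0$. The identity
$$1+f=(1+f)^2-\sum_{v\ne v'}\hat z_v\hat z_{v'},$$
with the sum over ordered pairs, gives $\Lambda(f)\ge-1$. By Lemma A.1, $\tau\ge\tau^3\ge-1$.

*(iii) Cubes through a common point.* Voter $t$ *abstains* if all its inputs equal $-1$. Its neurons are then inactive. It *votes for $v$* if $\xi_{t,i}=1$ for $i\in v\cup\{0\}$ and $\xi_{t,i}=-1$ otherwise. It then contributes $1-2|v\setminus v'|$ to $s_{v'}$. This contribution is $1$ for $v'=v$ and is negative otherwise.

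For $\alpha\in\{0,1\}^T$, let $x^{v,\alpha}\in S$ be the point where the voters with $\alpha_t=1$ vote for $v$ and the others abstain. These points have three properties:

- every coordinate except $z_v$ is an affine function of $\alpha$;
- $f(x^{v,\alpha})=-1$ for $\alpha\ne0$;
- the point $x^*=x^{v,0}$ does not depend on $v$, and $f(x^*)=0$.

In particular, $\tau^3=\tau=-1$.

*(iv) The lower bound.* Let $C+f=\sum_kP_k$ be a local certificate of degree at most $2d$. Necessarily $C\ge1$. Put $Q_v=\sum_{k:\,z_v\notin I_k}P_k$. The numbers $P_k(x^*)$ are nonnegative and sum to $C$, and each subset omits at least $(1-\theta)n_2$ candidates. So some $v$ satisfies $Q_v(x^*)\ge(1-\theta)C$.

Set $q(\alpha)=Q_v(x^{v,\alpha})$. Since $Q_v$ does not involve $z_v$, we have $\deg q\le2d$. Since $0\le Q_v\le C+f$ on $S$,
$$(1-\theta)C\le q(0)\le C,\qquad0\le q(\alpha)\le C-1\quad(\alpha\ne0).\tag{5}$$

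Let $\gamma=1-\theta C$. If $\gamma\le0$, then $1/C\le\theta$. Otherwise, let $U$ be the symmetrization of $q$ given by (F1). By (5), $U(0)-U(1)\ge\gamma$. The mean value theorem, (F2) and $\gamma\le C$ give
$$4d^2\ge\frac{\gamma T}{\gamma+C}\ge\frac T2\Big(\frac1C-\theta\Big).$$
In both cases $1/C\le\theta+8d^2/T$, which proves (3).

If $2d<T$, then $\sum_\alpha(-1)^{|\alpha|}q(\alpha)=0$, so (5) gives $q(0)\le2^{T-1}(C-1)$. For $\theta<1$, every certificate therefore has $C\ge1+(1-\theta)2^{1-T}$. ∎

**Proof of Proposition 3.3.** For the first claim, add the valid inequalities $1-\sum_{v\in G}\hat z_v\ge0$ over the groups $G$.

For the second, let
$$A_v=\sum_t\prod_{i\in v}\hat y_{t,i}\prod_{i\notin v}(1-\hat y_{t,i})$$
count the ballots marked exactly $v$, and put $A=\sum_vA_v$. On $S$ we have $A\in\{0,\dots,T\}$. A ballot marked $v$ contributes $1$ to $s_v$, a ballot for another candidate contributes at most $-1$, and any other ballot contributes at most $0$. Hence $z_v=1$ implies $2A_v>A$.

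Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and put $\Gamma=\mathcal T_r\big(\frac{T+1}{T-1}\big)\ge1+2r^2/T$. Define a polynomial $\pi$ of degree $r-1$ by
$$s\,\pi(s)=\frac{\Gamma-\mathcal T_r\big(\frac{T+1-2s}{T-1}\big)}{\Gamma-1}.$$
Then $1\le s\pi(s)\le1+T/r^2$ on $[1,T]$. So the polynomials $2A_v\pi(A)-\hat z_v$ and $2(1+T/r^2)-2A\pi(A)$ are nonnegative on $S$. They have degree at most $2mr$, each fits in a subset of $\mathcal F_0$, and their sum is $2(1+T/r^2)+f$. ∎

### A.3 Proof of Theorem 3.4

*(i) The network.* Let $k$ be large and odd, and put $T=4k+1$ and $w=8T$. The greedy (Gilbert–Varshamov) construction gives $2^{\Omega(T)}$ words in $\{\pm1\}^{7T}$ at pairwise Hamming distance greater than $T$. Assign distinct words $c_e$ to the edges $e$ of $K_w$. For $y=(\alpha,\beta)\in\{\pm1\}^{7T}\times\{\pm1\}^T$, put
$$\ell_e(y)=\langle c_e,\alpha\rangle-7T+\sum_t\beta_t=-2\operatorname{dist}(\alpha,c_e)+\sum_t\beta_t .$$
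This is always an odd integer.

The first layer is $y=\operatorname{sign}(x_0)\in\{\pm1\}^w$. The second consists of $w$ copies $y^{(i)}=\operatorname{sign}(y)$. For each edge $e=\{i,j\}$ with $i<j$, the third layer contains
$$z_e=\operatorname{sign}\big(\ell_e(y^{(i)})+\tfrac12\big),\qquad z'_e=\operatorname{sign}\big(\ell_e(y^{(j)})-\tfrac12\big).$$
Thus $n=2w^2+w$. Let $f=1+\sum_e(z_e-z'_e)$, which equals $1$ on $S$.

For item 1, take the subsets $x_0\cup y$, $y\cup y^{(i)}$, and $y^{(i)}\cup\{z\}$ for each neuron $z$ that reads $y^{(i)}$.

*(ii) The dense bound.* Let $\Lambda$ be feasible at order two. If $u'$ is a copy of a first-layer neuron $u$, then $(u-u')^2g_{u'}=-(u-u')^2$. So $u-u'$ is null, and hence so is $\Delta_e=\ell_e(y^{(i)})-\ell_e(y^{(j)})$. The identity
$$(z_e-z'_e)^2(g_{z_e}+g_{z'_e})=2(z_e-z'_e)(1+\Delta_e)$$
gives $\Lambda(z_e-z'_e)\ge0$. Lemma A.1 proves item 2.

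*(iii) Some pair is separated.* Let $G$ be the graph in which two variables are adjacent when they share a subset of $\mathcal F$. By RIP, $G$ has treewidth at most $n/8-1=w^2/4+w/8-1$. Since $\mathcal F$ covers the constraints, each third-layer neuron forms a clique with the copy it reads.

Suppose that every pair $z_e,z'_e$ is adjacent. Then the sets $\{y^{(i)}_j,z_e,z'_e,y^{(j)}_i\}$, for $e=\{i,j\}$, are disjoint and connected. Two of them are adjacent whenever their edges share an endpoint. So the line graph of $K_w$ is a minor of $G$, contradicting (F4).

Fix an edge $e$ such that no subset contains both $z_e$ and $z'_e$.

*(iv) Degree.* Take a local certificate with $\lambda\ge-1/3$. Let $P$ be the sum of its terms whose subsets contain $z_e$, and let $P'$ be the sum of the others. Put
$$Q=z_e-P=P'-(f-\lambda-z_e).$$
The first expression does not involve $z'_e$, and the second does not involve $z_e$. So $Q$ involves neither. On $S$ we have $0\le P\le1-\lambda\le4/3$, and hence $|z_e-Q-2/3|\le2/3$.

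Restrict to the feasible points with $x_0=y=(c_e,\beta)$, where $\beta\in\{\pm1\}^T$. There $z_e=\operatorname{MAJ}_T(\beta)$, and all third-layer neurons of other edges equal $-1$. Every variable of $Q$ is thus a constant or a coordinate of $\beta$. So $Q+2/3$ restricts to a polynomial within $2/3$ of $\operatorname{MAJ}_T$. By (F3), $\deg Q\ge c_0T$. Every monomial of $Q$ occurs in $P$, so the certificate has at least this degree.

*(v) Monomials.* Let $Q$ have $F$ monomials. In the restriction above, substitute
$$\beta=\big(1,\ (\xi_i,\ \zeta_i,\ \delta_i\xi_i,\ -\delta_i\zeta_i)_{i\in[k]}\big),\qquad\xi,\zeta,\delta\in\{\pm1\}^k,$$
and reduce to multilinear form. This does not increase the number of monomials. Say that $\delta_i=1$ selects $\xi_i$ and that $\delta_i=-1$ selects $\zeta_i$. Each group of four coordinates sums to twice its selected variable. So $\operatorname{MAJ}_T(\beta)$ is the majority of the $k$ selected variables.

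Choose $\delta$ uniformly at random, and average over the unselected variables. The approximation error does not increase. A monomial of degree $D$ in $(\xi,\zeta)$ survives with probability at most $2^{-D}$. By a union bound, for some $\delta$ no monomial of degree greater than $\log_2F$ survives. Then (F3) gives $\log_2F\ge c_0k$, which completes item 3. ∎

### A.4 The layerwise hierarchy

**Lemma A.2.** *Let $\Lambda$ be feasible, and let $I$ be a set of hidden variables such that $\mathcal R[I]_d$ lies in a block. Let $e_t\in\mathcal R[I]_{d-1}$ be indexed by distinct patterns $t\in\{\pm1\}^I$. Suppose that $1-\sum_te_t$ and all $(y-t_y)e_t$, $y\in I$, are null. Then*
$$\Lambda(p)=\sum_t\Lambda(e_t^2)\,p(t)\qquad\text{for all }p\in\mathcal R[I]_{2d}.$$

*Proof.* Multiplying by one variable at a time shows that $M-\sum_tM(t)e_t$ is null for every monomial $M$ of degree at most $d$. For every $y\in I$ we also have
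$$t_y\Lambda(e_te_{t'})=\Lambda(ye_te_{t'})=t'_y\Lambda(e_te_{t'}).$$
So $\Lambda(e_te_{t'})=0$ for $t\ne t'$. The formula follows for products of two monomials of degree at most $d$, and these span $\mathcal R[I]_{2d}$. ∎

**Proof of Theorem 4.1.** Let $d=\nu+2$, and let $\Lambda$ be feasible for the sparse cone. By Lemma A.1, it suffices to show that $\Lambda(f)\ge\tau$.

*(i) Interpolation.* For $i\ge2$, layer $i$ is a function $\phi_i$ of layer $i-1$. Hence $|S_i|\le N<2^{\nu+1}$ for all $i\ge1$. So on any set $J$ of $\nu+1$ neurons of layer $i$, some pattern $s$ is missed by $S_i$. The polynomial
$$\chi_{J,s}=\prod_{j\in J}\frac{1+s_jx_{i,j}}2$$
then vanishes on $S_i$. On that set, it expresses $\prod_{j\in J}x_{i,j}$ through monomials of lower degree. Repeating this reduction shows that every function on $S_i$ is a polynomial of degree at most $\nu$.

*(ii) Conditioning on the first layer.* Let $J\subseteq[n_1]$ and $s\in\{\pm1\}^J$. Suppose that $q\in\mathcal R[x_1]_{d-1}$ is not null, while $(x_{1,j}-s_j)q$ is null for all $j\in J$. We claim that $s$ extends to a pattern in $S_1$.

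Put $\bar x=\Lambda(q^2x_0)/\Lambda(q^2)$. We have $\Lambda(q^2(x_{0,k}-\bar x_k)^2)\ge0$ for each $k$, and $g_B$ is separable and concave. Therefore
$$\Lambda(q^2)\,g_B(\bar x)\ge\Lambda(q^2g_B)\ge0 .$$
For $j\in J$, pairing the null element $(x_{1,j}-s_j)q$ with $q$ and with each $qx_{0,k}$ gives
$$\Lambda(q^2)\,s_j\,a_{1,j}(\bar x)=\Lambda(q^2g_{1,j})\ge0 .$$
So $\bar x$ lies in $B$ and admits the signs $s$ on $J$. This proves the claim.

*(iii) A measure on the first layer.* By (ii), each first-layer polynomial $\chi_{J,s}$ from (i) is null. So are its multiples by monomials in $x_1$, up to degree $d$. Let $H$ be the quotient of $\mathcal R[x_1]_d$ by its null elements, with inner product $\Lambda(pq)$. The reduction in (i) shows that $H$ is spanned by classes of degree at most $\nu$.

The rule $X_j[q]=[x_{1,j}q]$, for $\deg q\le d-1$, therefore defines symmetric isometries of $H$. They commute, because $\langle X_j[p],X_k[q]\rangle=\Lambda(x_{1,j}x_{1,k}pq)$ is symmetric in $j$ and $k$. Decompose $[1]=\sum_t[e_t]$ into nonzero joint eigenvectors, with distinct eigenvalue patterns $t\in\{\pm1\}^{n_1}$ and $\deg e_t\le\nu$.

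By (ii) with $q=e_t$, each $t$ lies in $S_1$. By Lemma A.2, the restriction of $\Lambda$ to $\mathcal R[x_1]_{2d}$ is integration against a probability measure $\mu_1$ on $S_1$.

*(iv) Propagation.* Let $i\ge2$. Suppose that on $\mathcal R[x_{i-1}]_{2d}$ the functional $\Lambda$ is integration against a probability measure $\mu_{i-1}$ on $S_{i-1}$. By (i), each $t\in S_{i-1}$ has an indicator polynomial $e_t$ on $S_{i-1}$ of degree at most $\nu$. The polynomials $1-\sum_te_t$ and $(x_{i-1,k}-t_k)e_t$ vanish on $S_{i-1}$, so they are null.

Fix $t$ and a neuron $z$ of layer $i$ with preactivation $a$. Put $s=\operatorname{sign}a(t)$ and $q=(z-s)e_t$. Then $\deg q\le d-1$ and $zq=-sq$. The element $(a-a(t))e_t$ is null, and pairing it with $(z-s)^2e_t$ gives $\Lambda(q^2a)=a(t)\Lambda(q^2)$. Hence
$$0\le\Lambda(q^2za)=-|a(t)|\,\Lambda(q^2).$$
Since $a(t)\ne0$, the element $q$ is null.

For $i<L$, apply Lemma A.2 to $x_{i-1}\cup x_i$ with the patterns $(t,\phi_i(t))$. This gives the induction hypothesis for layer $i$, where $\mu_i$ is the image of $\mu_{i-1}$ under $\phi_i$. For $i=L$, apply it to each subset $x_{L-1}\cup\{x_{L,j}\}$. This gives $\Lambda(x_L)=\int\phi_L\,d\mu_{L-1}$. As $f$ is affine in $x_L$, the number $\Lambda(f)$ is an average of values of $f$ on $S$. ∎

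**Remark.** The logarithm is caused by sparsity. In the dense relaxation, step (iv) can reuse the polynomials $e_t$ of step (iii) at every layer, and Lemma A.2 applies to all hidden variables at once. One may then replace $\nu$ by the VC dimension of $S_1$. For example, a single input with $n_1$ distinct thresholds inside $B$ gives VC dimension one and $N=n_1+1$. The dense relaxation is then always exact at order three, while the sparse one can fail at order $\lfloor\log_2(n_1+1)\rfloor$.

**Proof of Theorem 4.2.** Choose distinct patterns $t^\omega\in S_1$, indexed by $\omega\in\{0,1\}^\nu$. Put
$$\rho=\frac{\eta}{\nu2^\nu},\qquad M=\lceil2^\nu/\rho\rceil .$$
The OR of neurons $y_1,\dots,y_r$ is the neuron $\operatorname{sign}(y_1+\dots+y_r+r-1)$. Add the following layers.

- Layer 2 has, for each $\omega$, the neuron $\operatorname{sign}(\langle t^\omega,x_1\rangle-n_1+1)$. It is active exactly when $x_1=t^\omega$.
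- Layer 3 has, for each $k\in[\nu]$, $M$ copies of the OR of the layer-2 neurons with $\omega_k=1$.
- Layer 4 has, for each $k\in[\nu]$, a neuron $u_k$ that repeats one of these copies. It also has the OR $z$ of all of layer 3.

Let $f=1+2\sum_k\hat u_k-2\hat z$. Its minimum over all sign vectors is $-1$. On $S$ we have $\hat z\le\sum_k\hat u_k$, with equality when $x_1=t^0$. So $\tau=1$.

For each $\omega$, take a point of $S$ with $x_1=t^\omega$ and overwrite $z$ by $+1$. This changes only the point with $\omega=0$. Give mass $\rho$ to each point with $\omega\ne0$ and the remaining mass to $\omega=0$. Let $\Lambda$ be the expectation under this measure. Then
$$\Lambda(f)=-1+\rho\nu2^\nu=-1+\eta .$$

All squares, tautologies and constraints are nonnegative at these points, except $g_z$ and its tightened counterpart. On these points $g_z=2M|\omega|-1$, and the two tightened constraints of $z$ equal $2g_z$ and $0$.

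At order $\nu$, a multiplier $q^2$ of $g_z$ has $q\in\mathcal R[x_3\cup x_4]_{\nu-1}$. All these variables are affine in $\omega$ on our points, so $\sum_\omega(-1)^{|\omega|}q(\omega)=0$. Cauchy–Schwarz gives $q(0)^2\le2^\nu\sum_{\omega\ne0}q(\omega)^2$. Therefore
$$\Lambda(q^2g_z)\ge-q(0)^2+\rho M\sum_{\omega\ne0}q(\omega)^2\ge0 .$$
Thus $\Lambda$ is nonnegative on every term of the relaxation, whose value is at most $\Lambda(f)=-1+\eta$. ∎
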